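# Energy-Time Optimal Control of Wheeled Mobile Robots among Polygonal Obstacles: Way Points, Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a point robot with unicycle kinematics, free to reverse and to turn in place, which minimizes a positively weighted sum of maneuver time and control energy in a polygonal workspace with $n$ vertices. Every optimal trajectory is shown to consist of $O(n)$ Jacobi elliptic arcs, straight segments and rotations in place, joined at way points on the boundary. The constant does not depend on the geometry, and the linear order is sharp. Computing the optimal cost exactly is shown to be NP-hard, and it remains so when the linear velocity must be constant. For variable velocity and rational data, a feasible trajectory within a factor $1+\varepsilon$ of the global optimum can be computed in time polynomial in the input length and $1/\varepsilon$. Trajectories may touch the obstacles, and no clearance assumption is made.

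## 1 Introduction

A battery driven robot must trade the duration of a maneuver against the energy it uses. Kim and Singh [1] studied this trade for the unicycle model in an unobstructed plane and expressed the extremals in Jacobi elliptic functions. They closed by proposing that these formulas be used to turn planning among obstacles into the determination of way points. The proposal raises two questions. Do finitely many way points describe the true optimum, and if so how many? Can they be computed?

The unobstructed problem is equivalent to the sub-Riemannian problem on SE(2), solved by Moiseev and Sachkov [2, 3]. Boscain et al. [4] note that its minimizers have at most two cusps. Obstacles change this picture, because a robot may shuttle between walls as in parallel parking. For the Reeds–Shepp car, Desaulniers [5] showed that a shortest path among obstacles need not exist. Chitsaz and LaValle [6] treated obstacles for a different cost, total wheel rotation. Duits et al. [7] approximate sub-Riemannian distances numerically on a grid. Beaver et al. [8] reduce energy optimal planning for a double integrator to a sequence of obstacle vertices. They assume that contacts occur only at vertices, and their search does not guarantee the global optimum.

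The closest complexity results concern the Dubins car. Reif and Wang [9] proved NP-hardness, and Kirkpatrick et al. [10] gave further reductions. The idea of recording binary choices in exponentially small changes of heading comes from this line of work. Jacobs and Canny [11] and Agarwal and Wang [12] approximate the best *robust* path by searching a graph of sampled configurations. Backer and Kirkpatrick [13] removed the robustness assumption. These results rely on the circle-and-line form of Dubins paths. To my knowledge, no bound on the number of arcs, hardness result or polynomial approximation scheme was known for the energy-time cost among obstacles.

The contributions, for a point robot in a polygonal workspace, are:

1. a sharp $O(n)$ bound on the number of way points of every optimal trajectory;
2. NP-hardness of the exact problem, for both velocity models of [1];
3. a fully polynomial approximation scheme with exactly feasible output.

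The first and third concern the model with variable linear velocity.

Section 2 derives the conditions that hold at contacts. Section 3 presents the three theorems, and Section 4 treats fixed linear velocity. The longer derivations are in the appendices.

## 2 Problem Formulation

The workspace $F\subset\mathbb R^2$ is compact and connected, and is bounded by disjoint simple polygons with $n$ vertices in total. Bounded components of its complement are *holes*. Put $u(\theta)=(\cos\theta,\sin\theta)$ and $u^\perp=(-\sin\theta,\cos\theta)$. The position $q=(x,y)$ and heading $\theta$ obey

$$\dot q=v\,u(\theta),\qquad \dot\theta=\omega,\qquad q(t)\in F. \tag{1}$$

The robot starts at $q=0$, $\theta=0$ and must reach $q_f\ne0$. The terminal heading and the time $T_f$ are free, and the controls are unconstrained. For $0<\mu<1$ the cost is

$$J=\int_0^{T_f}\Big(1-\mu+\frac\mu2(v^2+\omega^2)\Big)dt\ \ge\ \sqrt{2\mu(1-\mu)}\;\ell,\qquad \ell=\int_0^{T_f}\sqrt{v^2+\omega^2}\,dt. \tag{2}$$

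Equality holds exactly when $v^2+\omega^2=2(1-\mu)/\mu$, which is the control circle of [1]. Minimizing $J$ is therefore the same as minimizing the *length* $\ell$. A minimizer exists by weak compactness of the controls in $L^2$. Write $J^*$ and $\ell^*$ for the optimal values.

From now on, optimal trajectories are parameterized so that $v^2+\omega^2=1$. A *pivot* is a rotation in place. The *heading line* is $q+\mathbb R u(\theta)$.

### 2.1 Unconstrained Arcs

An *unconstrained arc* is a solution of

$$v=p\cdot u,\qquad \dot\omega=-v\,p\cdot u^\perp,\qquad v^2+\omega^2=1, \tag{3}$$

with constant position costate $p\neq0$. These are the elliptic extremals of [1, 2], including straight segments.

A *full arc* runs between consecutive zeros of $v$, at which $p\perp u$. If $|p|<1$, the heading turns monotonically through $\pi$ along a full arc. If $|p|=1$, there is no full arc. If $|p|=1/k>1$, the full arc is called an *S-arc*. Let $\vartheta$ be the angle through which its direction of travel has turned toward $p$. Then

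$$|v|=\operatorname{sn}(t/k),\qquad \sin\vartheta=k\operatorname{sn}(t/k),\qquad 0\le t\le 2kK,$$

where $k$ is the modulus and $K,E$ denote the complete elliptic integrals.

An S-arc ends with the heading it started with, and it is symmetric about the midpoint of its chord. The chord has component $2k$ along the initial direction of travel and component $2(K-E)$ along $p$. Let $d$ be its length and $\chi$ its angle with that direction of travel. Then

$$k=\tfrac d2\cos\chi,\qquad \chi=\tfrac\pi8d+O(d^3),\qquad f(d):=2kK-2\chi=\tfrac\pi4d+O(d^3), \tag{4}$$

and these functions are analytic in $d$ near $0$. Fix an absolute constant $k_0>0$ such that, for $k\le k_0$,

$$\chi\ge0.39d,\qquad f\ge0.78d,\qquad k_0+2\chi\le0.01,\qquad f''(d)\,d\tan^2\chi<f'(d). \tag{5}$$

A *small arc* is an S-arc with $k<k_0$. A *small pivot* has angle in $[0,k_0)$.

Every full arc lasts at least $\pi\min(1,1/|p|)$ and satisfies $|\dot v|\le|p|$. Along it, therefore,

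$$\int(1-|v|)\,dt\ge\min(1,1/|p|). \tag{6}$$

### 2.2 Contacts

**Lemma 1.** *An optimal trajectory has the following properties.*

*(a) The times spent at any given point form an interval.*

*(b) The times spent on a given edge with a given heading parallel to it form an interval, on which the motion is straight.*

*(c) The integral of $1-|v|$ is at most $\pi(n+2)$ over the whole maneuver, and at most $2\pi$ between two visits to one edge.*

*Proof.* Between two states with the same position, any motion with $v\not\equiv0$ is longer than a pivot. This gives (a). Between the states in (b), the segment is the only trajectory whose length equals the Euclidean distance. For (c), compare with the Euclidean shortest path, or with the segment along the edge, inserting a pivot of at most $\pi$ at each end and each corner. ∎

By (a), the planar path is a simple arc.

Remove from $(0,\ell^*)$ the times spent at vertices and the times described in (b). At most $3n+1$ open intervals remain. In each of them, all contacts lie inside edges and have transversal heading.

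Shrink each interval to the open interval between the infimum and supremum of its non-contact times, discarding it if there are none. The results are the *regular intervals*. The discarded parts are pivots, because a robot that stays on an edge with transversal heading has $v=0$.

### 2.3 Junction Conditions

**Lemma 2.** *In a regular interval the controls are continuous, and the zero set of $v$ is a locally finite union of points and compact intervals, called junctions. Outside the junctions the robot follows unconstrained arcs in the interior of $F$. Across a junction, $v$ changes sign, $\omega=\pm1$ is constant, and $p\cdot u^\perp$ keeps its sign. Moreover:*

- *a junction in the interior of $F$ is a single instant and leaves $p$ unchanged;*
- *a junction on an edge with unit tangent $T$ leaves $p\cdot T\ne0$ unchanged.*

*Proof.* Take a compact subinterval whose ends are not contacts. On it the trajectory minimizes $\frac12\int(v^2+\omega^2)$ for fixed time and end states. Near this part of the path, $F$ is described by one smooth inequality.

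The state-constrained maximum principle [14, Ch. 9] gives a constant $\lambda_0\ge0$, a costate $p$ of bounded variation, an absolutely continuous costate $p_\theta$, and a measure $\nu\ge0$ on the contact times. They do not all vanish, and

$$dp=\mathbf n\,d\nu,\qquad \dot p_\theta=-v\,p\cdot u^\perp,\qquad \lambda_0v=p\cdot u,\qquad \lambda_0\omega=p_\theta,$$

where $\mathbf n$ is the outer normal. In particular, $p\cdot T$ is constant near each contact.

Suppose $\lambda_0=0$. Away from contacts, $p$ is constant and $p\cdot u=v\,p\cdot u^\perp=\omega\,p\cdot u^\perp=0$, so $p=0$. Near a contact, $p\cdot u=0$ and $p\cdot T$ is constant, with $u$ and $T$ independent. The set $\{p=0\}$ is therefore open and closed. All multipliers then vanish, which is impossible. So take $\lambda_0=1$.

At a contact, feasibility gives $\mathbf n\cdot\dot q(t^-)\ge0\ge\mathbf n\cdot\dot q(t^+)$. The jump of this quantity equals $(\mathbf n\cdot u)^2\nu(\{t\})\ge0$. Hence $\nu$ has no atoms, $p$ is continuous, and $v=0$ at every contact.

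Away from contacts, (3) holds. There $p\ne0$, since otherwise the robot would stay at one interior point for the whole maneuver. Each excursion between two contacts contains a full arc. Since $p$ is bounded, there are only finitely many excursions in the subinterval.

During a contact, $p\perp u$ and $p\cdot T$ is a nonzero constant, so $p\cdot u^\perp$ cannot vanish. Thus $\dot v=\omega\,p\cdot u^\perp$ has the same sign just before and just after a junction, and $v$ changes sign. ∎

## 3 Results

### 3.1 Number of Way Points

Lemma 2 leaves open the possibility of arbitrarily many small arcs bouncing between walls. Two further lemmas, proved in Appendix A, exclude this.

**Lemma 3.** *A junction between two small arcs lies on an edge.*

A *window* is a sequence of twelve consecutive small arcs in a regular interval, joined by small pivots, whose endpoints lie alternately on two edges $e,e'$. Let $H,H'$ be the closed half-planes that agree with $F$ along $e,e'$, and put $W=H\cap H'$.

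**Lemma 4.** *Each window determines a closed region $R\subset W$ such that:*

*(a) $R$ contains a hole;*

*(b) windows with no common arc have disjoint regions;*

*(c) each point of $R$ lies on the heading line at some time during the window.*

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every polygonal workspace with $n$ vertices and every $0<\mu<1$, each optimal trajectory of (1)–(2) is a concatenation of at most $Cn$ unconstrained arcs and pivots. Consecutive pieces meet on $\partial F$. The curved arcs meet $\partial F$ at most at their ends, and $v$ changes sign at most $Cn$ times.*

*Proof.* By Section 2.2 and Lemma 2, it suffices to bound the number of full arcs in the regular intervals. Choose any finite block of consecutive full arcs in each regular interval.

By (6) and Lemma 1(c), at most $\pi(n+2)/k_0$ full arcs and pivots fail to be small. Delete those arcs and cut the blocks at those pivots. Then delete the first and last arc of every block. This removes $O(n)$ arcs and leaves $O(n)$ blocks.

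By Lemma 3, each remaining arc has both ends on edges. The two edges differ, since the midpoint of the chord lies on the arc and hence in the interior of $F$.

Place a node just outside $F$ behind each edge. Join it to the arc ends on that edge, and contract these joins. Since the path is simple, the arcs form a loopless plane multigraph on at most $n$ nodes.

Two arcs meeting at a junction form a corner of a facial walk. If their far ends lie on different edges, that walk has length at least three. In a nontrivial component with $n'$ nodes, Euler's formula gives $\sum(\text{length}-2)=2n'-4$ over the facial walks, and every term is nonnegative. There are therefore at most $6n$ such junctions. Cut the blocks there as well.

Now $O(n)$ blocks remain, each alternating between two edges. Each splits into windows and at most eleven further arcs. By Lemma 4(a) and (b), there are no more windows than holes. The total is $O(n)$, whatever blocks were chosen. ∎

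**The linear order is necessary.** By (3), $\omega-p\times q$ is constant on an unconstrained arc. The arc thus lies in a strip of width $2/|p|$, and it has $|v|\le|p|$. Take a staircase corridor of unit width with $\Theta(n)$ very long stretches. By Lemma 1(c), $|v|\ge1/2$ somewhere in each stretch. An arc covering two consecutive stretches would lie in a strip of width $4$, which is impossible. So $\Omega(n)$ arcs are needed.

**Pivots inside edges do occur.** Take $F=[-w,w]\times[-2,2]$ and $q_f=(0,w)$, with $w$ small. Backing to the wall and turning through $\pi/4$ shows that $\ell^*<1$. Hence $|\theta|<1$, and there are no vertex or tangential contacts. Theorem 1 gives $\int|v|=O(w)$.

Without a pivot, the trajectory would be one unconstrained arc, with $\omega(\ell^*)=0$ by transversality. Then $|v(t)|=|\operatorname{sn}(K-(\ell^*-t)/k)|$. Concavity of $\operatorname{sn}$ on $[0,2K]$ gives $\int|v|\ge0.4\,\ell^*$, so $\ell^*=O(w)$. This contradicts $w=\int v\sin\theta\le(\ell^*)^2$. Way points therefore cannot be restricted to vertices.

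### 3.2 Exact Computation

**Theorem 2.** *Fix a rational $\mu\in(0,1)$. Given $F$, $q_f$ and a bound $J_0$, all rational, it is NP-hard to decide whether $J^*\le J_0$. This holds even when all edges are parallel to the axes.*

*Proof.* We reduce from Partition [15]. Given positive integers $A_1,\dots,A_r$, the question is whether $\sum s_jA_j=0$ for some signs $s_j=\pm1$. Put $N=6r+6$.

**The linearized cost.** For $y_0,\dots,y_N$, let $\mathcal E(y)$ be the minimum of $\int_0^N(Y'^2+Y''^2)$ subject to $Y(i)=y_i$ and $Y'(0)=0$. The minimizer is a spline in tension.

On a unit interval with increment $\Delta$ and end slopes $m_0,m_1$, solving the Euler equation gives the minimum

$$\Delta^2+a(m_1-m_0)^2+b(m_0+m_1-2\Delta)^2,\qquad a=\tfrac12\coth\tfrac12\approx1.082,\quad b=\tfrac1{4a-4}\approx3.050. \tag{7}$$

Let $M$ be the $N\times N$ tridiagonal matrix with off-diagonal entries $b-a$ and diagonal entries $2(a+b)$, except that $M_{NN}=a+b$. Put $z_i=y_{i+1}-y_{i-1}$ for $i<N$, and $z_N=y_N-y_{N-1}$. The optimal slopes are $2bM^{-1}z$, and

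$$\mathcal E(y)=(1+4b)\sum(y_i-y_{i-1})^2-4b^2z^{\mathsf T}M^{-1}z. \tag{8}$$

Let $\sigma=2(a+b)/(b-a)\approx4.2$, and let $\lambda\in(-1,0)$ solve $\lambda^2+\sigma\lambda+1=0$. Substitution shows that $(M^{-1})_{il}=\xi_i\zeta_l$ for $i\le l$, where

$$\xi_i=\lambda^i-\lambda^{-i},\qquad \zeta_l=-\frac{\lambda^{l-N}+\lambda^{N-l}}{(b-a)(\lambda-\lambda^{-1})(\lambda^N+\lambda^{-N})}.$$

**Encoding the integers.** Let $y^j$ have values $(g_{-1},g_0,g_1)$ at the nodes $6j-1,6j,6j+1$, and vanish elsewhere. Put $G(t)=g_{-1}t^{-1}+g_0+g_1t$. The associated vector $z^j$ satisfies $\sum_i z^j_it^i=(t^{-1}-t)t^{6j}G(t)$.

Hence $\xi\cdot z^j$ and $\zeta\cdot z^j$ are independent linear combinations of $G(\lambda)$ and $G(1/\lambda)$. Both vanish for the values $(1,\sigma,1)$. Change $g_0$ and $g_1$ so that

$$\xi\cdot z^j=\tau A_j,\qquad \zeta\cdot z^j=-\tau A_j.$$

The inverse of this $2\times2$ system has entries of size $2^{O(N)}$. So a number $\tau>0$ with polynomially many bits makes the changes smaller than any prescribed absolute constant.

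The vectors $z^j$ have disjoint, ordered supports. For $y^s=\sum s_jy^j$, equation (8) gives

$$\boxed{\ \mathcal E(y^s)=\mathcal E_0+4b^2\tau^2\Big(\sum_j s_jA_j\Big)^2\ } \tag{9}$$

with $\mathcal E_0$ independent of $s$.

Let $Y^s$ be the minimizing spline. We claim that $s_jY^s\ge1/2$ on $[6j-1,6j+1]$. For $\tau=0$, the function $s_jY^s$ rises on $[6j-1,6j]$ from $1$ to $\sigma$, with end slopes $2b/(b-a)\approx3.1$ and $0$. By (7), $\int Y''^2<44$ there.

In the local coordinate $x\in[0,1]$, the Cauchy–Schwarz inequality bounds the deviation from the linear interpolant by $\sqrt{44/3}\,x(1-x)$. Thus $s_jY^s\ge1+3x-4x(1-x)\ge15/16$. The next interval is symmetric. Since $M$ is uniformly diagonally dominant, the claim persists under small changes of the data, and $Y^s$ and its slope are $O(1)$.

**The workspace.** Let $\eta>0$ be small. Start with $[-1,N+1]\times[-1,1]$ and $q_f=(N,0)$.

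- For $0<i<N$, erect a wall $|x-i|<\eta^2$.
- Cut gaps of half-height $\eta^2$ in this wall, centered at rational points within $\eta^2/4$ of $\pm\eta y^s_i$. These heights do not depend on $s$. There is a single gap if $y_i^s=0$.
- For each $j$, add the bar $|x-6j|\le1$, $|y|<\eta/4$.

Every graph $y=\eta Y^s(x)$ is feasible, so

$$\ell^*\le N+\tfrac12\eta^2\min_s\mathcal E(y^s). \tag{10}$$

**The lower bound.** Let $\tilde O$ hide fixed powers of $N$. For an optimal trajectory, put $X=\ell^*-N=\tilde O(\eta^2)$. Then

$$X=\int(1-\dot x)\,dt\ge\tfrac12\int(1-\dot x^2)\,dt=\tfrac12\int(\dot y^2+\dot\theta^2)\,dt.$$

Thus $\theta=\tilde O(\eta)$. Also $\dot y-\theta=(\dot x-1)\tan\theta+(\tan\theta-\theta)$ and $\int(1-\dot x)^2\le2X$. It follows that $\|\dot y-\theta\|_{L^2}=\tilde O(\eta^2)$.

Consider the first passage at $x=6j+1$ and the last earlier passage at $x=6j-1$. Between them the robot stays on one side of the $j$th bar, which defines a sign $s_j$. So there are times $t_i$ with $x(t_i)=i$ and $y(t_i)=\eta y^s_i+O(\eta^2)$. Because $t-x(t)$ is nondecreasing from $0$ to $X$, we have $0\le t_i-i\le X$.

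The function $Y(t)=\eta^{-1}\int_0^t\theta$ therefore satisfies

$$Y'(0)=0,\qquad Y(i)=y_i^s+\tilde O(\eta),\qquad \eta^2\int_0^N(Y'^2+Y''^2)\le2X+\tilde O(\eta^3).$$

Since $\mathcal E$ is a quadratic form of bounded norm,

$$\ell^*\ge N+\tfrac12\eta^2\min_s\mathcal E(y^s)-\tilde O(\eta^3). \tag{11}$$

Choose $\eta=\tau^2N^{-c}$ with $c$ a large absolute constant. By (9)–(11), $\ell^*\le N+\frac12\eta^2\mathcal E_0$ if a partition exists. Otherwise $\ell^*$ exceeds this number by at least $b^2\tau^2\eta^2$. All quantities can be computed to polynomially many bits in polynomial time, so (2) yields a rational threshold $J_0$ separating the two cases. ∎

### 3.3 Approximation

The gap in Theorem 2 is exponentially small. Unless P = NP, it rules out a running time polynomial in the input length and $\log(1/\varepsilon)$. Polynomial dependence on $1/\varepsilon$ is attainable.

**Theorem 3.** *Given rational $F$, $q_f$ and $\varepsilon\in(0,1)$, one can compute a trajectory of (1) from the initial state to $q_f$ with $\ell\le(1+\varepsilon)\ell^*$. The number of bit operations is polynomial in the input length and $1/\varepsilon$. The trajectory lies in $F$ and consists of segments, circular arcs and pivots with algebraic data. For any $0<\mu<1$, traversing it with $v^2+\omega^2=2(1-\mu)/\mu$ gives $J\le(1+\varepsilon)J^*$.*

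The proof is in Appendix B. The obstacle to a direct grid search is that a robot facing across a very narrow corridor has almost no lateral mobility. A net of all states can then be exponentially large. Lemma 4 shows that each stay in such states involves only boundedly many arcs, so these states need not be sampled.

## 4 Fixed Linear Velocity Robots

The second model of [1] requires $v\equiv v_c>0$, with the constant $v_c$ chosen optimally.

**Theorem 4.** *Theorem 2 also holds for the infimum of $J$ over trajectories with constant linear velocity.*

*Proof.* Use the same workspaces. Restricting the controls cannot lower the cost, so the lower bound from (2) and (11) persists.

For the upper bound, let the graph of $\eta Y^s$ have Euclidean length $L$ and bending energy $B=\int\kappa^2ds$, where $\kappa$ is its curvature. At constant velocity it costs $(1-\mu)T_f+\mu L(L+B)/(2T_f)$. The minimum over $T_f$ is $\sqrt{2\mu(1-\mu)}\sqrt{L(L+B)}$, and

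$$\sqrt{L(L+B)}\le L+\tfrac12B\le N+\tfrac12\eta^2\mathcal E(y^s).$$

The same threshold therefore separates the two cases. ∎

## 5 Conclusion

The way point reduction proposed in [1] is exact for a point robot with variable velocity among polygonal obstacles, provided that way points may lie inside edges and may carry a pivot. Linearly many way points suffice and are sometimes needed. Finding the exact optimal cost is NP-hard, while any relative accuracy $\varepsilon$ is attainable in time polynomial in the input length and $1/\varepsilon$.

The constant in Theorem 1 and the degree of the polynomial in Theorem 3 are large and have not been optimized. For fixed linear velocity, only hardness has been proved here.

## Appendix A: Derivation of the Restrictions on Small Arcs

Consider consecutive small arcs joined by small pivots $\psi_i\ge0$. The quantity $p\cdot u^\perp$ never vanishes along them, and after a reflection it is positive. Let arc $i$ have costate $p_i$ and end heading $\theta_i$, and let $s_i$ be the sign of $v$ on it.

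Its chord is $s_id_i\,u(\varphi_i)$, where $\varphi_i=\theta_i+s_i\chi_i$. By Lemma 2, $s_{i+1}=-s_i$ and $\theta_{i+1}=\theta_i-s_i\psi_i$. The chords thus form a sharp zigzag whose angle at a junction is

$$\alpha_i=s_i(\varphi_i-\varphi_{i+1})=\psi_i+\chi_i+\chi_{i+1}\le0.01. \tag{A.1}$$

### Proof of Lemma 3

Suppose that small arcs run from $A$ to $B$ and from $B$ to $C$, with $B$ in the interior of $F$. They have the same costate, so $|AB|=|BC|=d$ and $\angle ABC=2\chi$. Say $s_1=1$.

Move $B$ to a nearby point $X$. Replace the arcs by the nearby S-arcs with chords $AX$ and $XC$, whose end headings are $\theta_1',\theta_2'$. To reconnect the trajectory we need the additional pivots $\theta_1'-\theta_1$ at $A$, $\theta_1'-\theta_2'$ at $X$, and $\theta_2-\theta_2'$ at $C$. Each is measured in the sense in which the robot is already turning.

A negative pivot $-\delta$ at a point $P$ can be realized as follows. Near $P$, parameterize the incoming and outgoing pieces by the heading, as $q_-(\theta)$ and $q_+(\theta)$. Extend each by the constant $P$, and use $q_-+q_+-P$.

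This curve is admissible. If $P$ lies on an edge, the curve stays in the free half-plane. On the overlap, $dq_\pm/d\theta=r_\pm u$ with $r_-r_+\le0$, so

$$\sqrt{1+(r_-+r_+)^2}\le\sqrt{1+r_-^2}+\sqrt{1+r_+^2}-1.$$

The construction therefore saves at least $\delta$, and the pivots may be counted with their signs.

The new trajectory is feasible for $X$ near $B$, because the old arcs avoid $\partial F$ except possibly at their transversal ends. By (4), its length is at most

$$f(|AX|)+f(|XC|)+2\angle AXC+\text{const},$$

with equality at $X=B$.

Move $X$ along the circle through $A,B,C$. The angle stays constant, and the two distances are $d\cos(\chi\pm t)/\cos\chi$. At $t=0$ the first derivative of the bound vanishes. The second derivative is $2d(f''d\tan^2\chi-f')$, which is negative by (5). This contradicts optimality. ∎

### Proof of Lemma 4

Let arc $i$ run from $q_{i-1}$ to $q_i$, for $1\le i\le12$.

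**Ordering.** Because all angles are small, $p_i\cdot q$ increases strictly along arcs $i-1$, $i$ and $i+1$. At each inner junction, orient the edge tangent $T$ so that $p\cdot T>0$.

The vector $q_{j+2}-q_j$ has positive product with both $p_{j+1}$ and $p_{j+2}$. So the orientations agree along each edge, and the contact points advance in the direction $T$. For $2\le i\le11$ this gives

$$p_i\cdot q_l>p_i\cdot q_i\quad(l>i),\qquad p_i\cdot q_l<p_i\cdot q_{i-1}\quad(l<i-1). \tag{A.2}$$

Such an arc cannot return to the line of its starting edge. By the monotonicity of $p_i\cdot q$, the point of return would lie between $q_{i-1}$ and $q_{i+1}$, hence on the edge itself. The same argument applies backward in time. So the open arc lies in the interior of $W$, and each of its ends lies in the interior of the other half-plane.

A line perpendicular to $p_i$ through a point of arc $i$ enters $W$ on the segment $q_{i-1}q_{i+1}$ and leaves it on $q_{i-2}q_i$. Thus arc $i$ lies in the convex hull of $q_{i-2},\dots,q_{i+1}$.

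**The region.** Let $R$ be the closed Jordan region bounded by arcs 2 and 11 and the segments $q_2q_{10}$ and $q_1q_{11}$. By (A.2) and the preceding remark, its boundary lies in a convex set which must then contain $R$:

$$R\subset W\cap\{p_2\cdot(q-q_1)\ge0\}\cap\{p_{11}\cdot(q-q_{11})\le0\}. \tag{A.3}$$

For $X\in R$, the function $u^\perp\cdot(X-q(t))$ is nonnegative at the start of arc 2 and nonpositive at the end of arc 11. This proves (c).

Let $\Gamma$ be the union of arcs $2,\dots,11$. Near an inner point of either straight side, $R$ coincides with $F$. So $(R\cap F)\setminus\Gamma$ is both open and closed in $F\setminus\Gamma$. By (A.3), the parts of the path before and after $\Gamma$ are outside $R$ near $\Gamma$. They therefore avoid $R$ altogether.

For a second window with no common arc, it follows that $\Gamma'\cap R=\Gamma\cap R'=\emptyset$. The connected set $\partial R'\subset F\setminus\Gamma$ has points outside $R$, so it misses $R$. Since $R$ is connected and has points outside $R'$, (b) follows.

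**A shortcut.** Suppose that (a) fails. Since $\partial R\subset F$, we have $R\subset F$.

For $3\le j\le6$, write $A,B,C,D$ for $q_j,\dots,q_{j+3}$, and number the three arcs of this *triple* $1,2,3$. The open segment $AD$ lies in the interior of $W$, and by (A.2) it misses the two curved sides of $R$. It starts into $R$, so it lies in $F$.

At a junction, let $\beta^-$ and $\beta^+$ be the angles that the incoming and outgoing chords make with $T$. Each chord crosses the edge in the same sense as the corresponding direction of travel. These directions therefore make angles $\tau^\pm=\beta^\pm+\chi^\pm$ with $T$, where $\chi^\pm$ belong to the two arcs. By (A.1) and the conservation of $p\cdot T$,

$$\beta^\pm>0,\qquad \beta^-+\alpha+\beta^+=\pi,\qquad \tau^-+\psi+\tau^+=\pi,\qquad \frac{\sin\tau^-}{k^-}=\frac{\sin\tau^+}{k^+}. \tag{A.4}$$

In particular $C$ and $D$ lie on one side of $AB$, and $A$ and $B$ lie on one side of $CD$. So $ABDC$ is a convex quadrilateral.

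The triple has length $\sum f(d_i)+\chi_1+\chi_3+\alpha_B+\alpha_C$. Pivoting at $A$, driving to $D$ and pivoting again joins the same states with length $|AD|+\chi_1+\chi_3+\angle BAD+\angle ADC$. Also $\alpha_B+\angle BAD=\alpha_C+\angle ADC$. Optimality, together with (5) and (A.1), gives

$$2(\alpha_B-\angle ADC)+0.78(d_1+d_2+d_3)\le|AD|\le|d_1+d_3-d_2|+0.01(d_1+d_3). \tag{A.5}$$

The quadrilateral has angles $\pi-\beta_B^-$ at $B$ and $\pi-\beta_C^+$ at $C$. If they sum to at least $\pi$, then $D$ is not inside the circle through $A,B,C$. Hence

$$\beta_B^-+\beta_C^+\le\pi\quad\Longrightarrow\quad\angle ADC\le\alpha_B. \tag{A.6}$$

**Some adjacent chords have ratio at least 3.** Let $B,C,D$ be the junctions between arcs $5,6,7,8$ of the window. The angle sum of triangle $BCD$ and (A.4) give $\beta_C^-+\beta_C^+=\beta_B^++\beta_D^-$. Therefore

$$(\beta_B^-+\beta_C^+)+(\beta_C^-+\beta_D^+)=2\pi-\alpha_B-\alpha_D<2\pi.$$

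So (A.6) applies to one of the two triples among these four arcs. For that triple, (A.5) gives $|d_1+d_3-d_2|\ge0.77\sum d_i$. If both adjacent ratios lay in $(1/3,3)$, the left side would be less than $\frac57\sum d_i$.

Reversing time if necessary, we obtain a triple within arcs $4,\dots,9$ with $d_2\ge3d_1$.

**Such a ratio is impossible.** For this triple, $k_2\ge2.9k_1$ by (4) and (5). At $B$, (A.4) gives $2.9\sin\tau^-\le\sin(\tau^-+\psi)$. This forces $\tau^-<\pi/2$ and $1.9\sin\tau^-\le\psi$, so $\tau^-\le\psi$. Consequently

$$Z:=\pi-\beta_B^+=\beta_B^-+\alpha_B\le2\alpha_B.$$

By (4), the last equation of (A.4) reads

$$\frac{\sin\beta_B^-+\tan\chi_1\cos\beta_B^-}{d_1}=\frac{\sin Z-\tan\chi_2\cos Z}{d_2}.$$

Combined with the sine rule in $ABC$, this yields

$$\frac{\sin(\beta_B^-+\alpha_B)}{\sin\beta_B^-}>\frac{d_2}{d_1}=\frac{\sin(\beta_C^-+\alpha_B)}{\sin\beta_C^-}.$$

Hence $\beta_B^-<\beta_C^-<\pi-\beta_C^+$, and (A.6) gives $\angle ADC\le\alpha_B$.

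In triangle $BCD$, the exterior angle at $B$ is $Z=\alpha_C+\angle BDC$. The sine rule and concavity of the sine give

$$\angle ADC\le\angle BDC\le Z\,d_2/d_3\le2\alpha_B\,d_2/d_3.$$

Also $2\alpha_B\ge Z\ge\alpha_C\ge\chi_3\ge0.39d_3$. It follows that

$$2(\alpha_B-\angle ADC)\ge2\alpha_B\max(0,1-2d_2/d_3)\ge0.39(d_3-2d_2).$$

Finally, $\angle BDC<Z<\pi/2$ implies $d_3>d_2$. Substitution in (A.5) gives $0.16d_3+d_2\le0.23d_1$. This contradicts $d_2\ge3d_1$ and proves (a). ∎

## Appendix B: Computation Cost

This appendix proves Theorem 3. It suffices to obtain the factor $1+O(\varepsilon)$ for $\varepsilon<k_0/4$.

**Scale.** Let $L$ be the Euclidean distance from $0$ to $q_f$ within $F$. Then $L\le\ell^*\le L+\pi(n+2)$. Compute a $(1+\varepsilon)$-shortest polygonal path from the visibility graph. If its length is at least $\pi(n+2)/\varepsilon$, output it with pivots at the corners.

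Otherwise $|q_f|\le\ell^*=O(n/\varepsilon)$. Try the polynomially many powers of two $\Lambda$ covering this range, and keep the result with the smallest computed bound. One of them satisfies $\ell^*\le\Lambda\le2\ell^*$. For that value put

$$N=n^2+n/\varepsilon^2,\qquad \delta=\varepsilon\min(1,\Lambda)/N.$$

A *primitive* is a segment, circular arc or pivot that turns through at most $\pi/2$. Steps 1–3 modify an optimal trajectory for the purpose of analysis. Step 4 is the algorithm.

**Step 1: replacing elliptic arcs.** By Theorem 1 and (3), the trajectory splits into $O(n)$ pivots, segments and *convex pieces*. A convex piece turns through at most $\pi/2$. Except at its ends, it avoids $\partial F$ and has $v,\omega\ne0$. Its radius of curvature $r=|v/\omega|$ is monotone.

Add a breakpoint inside a convex piece whenever:

- the heading is a multiple of $\varepsilon$, or is parallel to an edge;
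- the heading line passes through a vertex, which happens at most twice per vertex;
- $r=j\varepsilon$ for an integer $j\le\lceil\varepsilon^{-2}\rceil$.

There are now $O(N)$ pieces.

The region between a convex piece and its two end tangents lies in $F$. Indeed, its interior is swept by tangent lines, so it contains no vertex. An edge crossing it would have to join the two end tangents, and would then be parallel to an intermediate tangent.

Let the piece turn through $\phi\le\varepsilon$. Put $r_0=0$ if $r\ge1/\varepsilon$ throughout, and $r_0=\min r$ otherwise. Let $u_0,u_1$ be the end directions of travel. The chord of the piece equals the chord of a circular arc of radius $r_0$ with the same end directions, plus $a_0u_0+a_1u_1$, where

$$a_0,a_1\ge0,\qquad (a_0+a_1)\cos(\phi/2)\le\int(r-r_0)\,|d\theta|.$$

Replace the piece by a segment of length $a_0$, that circular arc, and a segment of length $a_1$.

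The new support function minus the old is a function $g$ which vanishes at both ends and satisfies $g''+g=r_0-r\le0$. Since $\phi<\pi$, we have $g\ge0$. The new curve thus lies between the old curve and its end tangents, so it is feasible.

Its length is $\phi\sqrt{1+r_0^2}+a_0+a_1$. Either $r-r_0\le\varepsilon$ throughout, or $r\ge1/\varepsilon$ throughout. In both cases the length grows by a factor of at most $1+2\varepsilon$. All of this remains true if further breakpoints are added.

**Step 2: narrow passages.** The *free chord* of a state is the maximal segment of its heading line in $F$ that contains $q$. Call the state *pinched* if this chord is shorter than $2\delta$ and contains no vertex. The chord then ends transversally on two edges $e,e'$, and it equals the intersection of the heading line with their wedge $W$. Being pinched is an open condition, and $e,e'$ are locally constant.

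Consider a maximal open time interval $I$ of pinched states. On a convex piece in $I$, the direction of travel points into one of the half-planes $H,H'$ and out of the other. The intersection of its end tangents therefore lies in $W$, and hence on both end chords. At the ends of $I$ this holds by passing to the limit.

The piece can thus be replaced by a segment, a pivot and a segment, with each segment at most $2\delta$ long. This adds at most $4\delta$ to the length.

Before the subdivision of Step 1, the interval $I$ contains only $O(1)$ pieces, for the following reasons.

- It has no vertex or tangential contacts, and all its contacts are on $e$ or $e'$.
- The heading is never parallel to $e$, so every full arc in $I$ is an S-arc. Its Euclidean length is at most $8\delta<2k_0$, so it is small.
- By Lemma 3, the junctions between these arcs lie on edges. As in the proof of Theorem 1, they alternate between $e$ and $e'$.
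- By Lemma 1(c), at most $4\pi/k_0$ pivots in $I$ fail to be small.
- There is no window in $I$. Otherwise, by Lemma 4(a) and (c), a point of a hole would lie on a free chord.

So the motion during $I$ can be replaced by $O(1)$ primitives at additional length $O(\delta)$.

Do this for each such interval that contains a breakpoint, and replace the breakpoints inside it by its two ends. There remain $O(N)$ breakpoints, none pinched except possibly the first and the last. Consecutive ones are joined by $O(1)$ primitives, and the total length is at most $(1+2\varepsilon)\ell^*+O(N\delta)$.

**Step 3: a polynomial set of states.** Let $\mathcal B=[-2\Lambda,2\Lambda]\times[-3\Lambda^2,3\Lambda^2]$. Let $\mathcal P$ consist of:

- the vertices, the origin and $q_f$;
- rational points at spacing at most $\delta/2$ along the parts of the edges in $\mathcal B$;
- the points in $F$ of a uniform grid on $\mathcal B$ with $\lceil800(\Lambda/\delta)^3\rceil$ cells per side.

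A convex subset of the unit square with area $A$ has inradius at least $A/4$. By scaling, every convex subset of $\mathcal B$ with area at least $\delta^3/8$ contains a grid point.

Let $\mathcal S$ be the product of $\mathcal P$ with a set of rational unit headings that contains $0$ and is $\delta$-dense in $[-2\Lambda,2\Lambda]$. This set has polynomial size.

We claim that each breakpoint state is joined to a state of $\mathcal S$ by a pivot, a segment and a pivot, of total length at most $4\delta$. This is clear for the first and last states, and when the free chord contains a vertex within distance $2\delta$.

In the remaining case there is a free segment of length $\delta$ from $q$ along the heading line. Consider a sector of radius $\delta$ and angle $\delta$ with this segment as one side. It lies in $\mathcal B$, because $|x|,|\theta|\le\Lambda$ and $|y|\le\Lambda^2$ on the optimal trajectory. It suffices to find a point of $\mathcal P$ in the sector that is visible from $q$.

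We are done if a vertex in the sector is visible, or if the segment runs along an edge. Otherwise, if $q$ is on an edge, take the sector on the side of the inner normal. The visible length of a ray in the sector, capped at $\delta$, is then a continuous function of its direction.

If this length stays at least $\delta/2$, there is a free sector of area $\delta^3/8$, which contains a grid point. If not, it falls from $\delta$ to $\delta/2$ while the tip of the ray runs along a single edge. The tip then passes a point of $\mathcal P$. This proves the claim.

These connections are reversible. Inserting them at all breakpoints gives a chain of $O(N)$ states of $\mathcal S$ from the initial state to the position $q_f$. Consecutive states are joined by at most $m$ feasible primitives, where $m$ is an absolute constant. The total length is $(1+O(\varepsilon))\ell^*$.

**Step 4: the search.** A primitive with signed turn $\phi$ is determined by its initial state, by $t=\tan(\phi/2)\in[-1,1]$, and by a real number $a$. Its displacement and length are

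$$a\big(u(\theta)+u(\theta+\phi)\big)\qquad\text{and}\qquad\frac{2\arctan t}{t}\sqrt{a^2+t^2}.$$

Its trace is semialgebraic in these data, with bounded degree. Replace $2\arctan t/t$ by a rational step function with $O(1/\varepsilon)$ steps that bounds it from above within a factor $1+\varepsilon$.

For two states of $\mathcal S$, consider the statement that some chain of $m$ primitives joins them within $F$ and has modified length at most $c$. This is a first-order sentence over the reals. It has a bounded number of variables and polynomially many polynomials of bounded degree. Such sentences can be decided, and algebraic witnesses found, in polynomial bit complexity [16, Chs. 13–14].

Bisection on $c$, over a range of size $O(\Lambda)$, gives for each pair a chain whose modified length is within $\delta$ of the infimum, whenever a chain exists in that range. Use the resulting bounds as edge weights on $\mathcal S$, and compute a shortest path from the initial state to a state at $q_f$.

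Every path in this graph is a feasible trajectory whose length is at most its weight. By Step 3, some path has weight $(1+O(\varepsilon))\ell^*$. ∎
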